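\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tl}{\theta_\lambda}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Short Proof of the Error and Margin Guarantees\\ for Streaming One-Class SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit SONAR, the one-pass outlier detector of Suk and Kpotufe.
Their main result is that, with high probability, its last iterate has small Type I error and large margin.
The original proof analyzes the population objective in polar coordinates and imports a last-iterate theorem for non-smooth SGD.
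We give a self-contained proof of under two pages that needs neither.
A single optimality inequality gives the margin of the population solution, and also shows that the rescaled error of SONAR is a random walk with no outward drift.
One use of convexity then bounds this walk.
The resulting bounds have explicit constants and no $\log T$ factor.
The guarantees under non-stationarity follow in a few more lines, apart from one clause of the transfer theorem, which we show is false as printed and correct.
\end{abstract}

\section{Introduction}

We consider learning an outlier detector from a single pass over a stream of normal data.
The detector is a half-space.
It should rarely reject normal points (Type I error), and it should lie far from the origin, since this margin serves as the proxy for Type II error.
\citet{sk} proposed SONAR, which runs stochastic gradient descent (SGD) on a strongly convex variant of the One-Class SVM objective, and showed that its last iterate meets both goals.
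We call this result their main theorem.
It consists of their Theorem~6, Corollary~7 and Theorem~8, together with the population statements in their Theorems~3 and~4.

Our proof starts from another description of the algorithm.
Each datapoint $x$ offers two vectors, $(0,\lambda)$ and $(x,\lambda-1)$, where $\lambda$ is the target Type I error.
SONAR takes the one having the smaller inner product with the current iterate, and its next iterate is the average of all vectors taken so far.
If $\theta_t$ is the iterate and $\tl$ is the population solution, then $t(\theta_t-\tl)$ is therefore a walk with bounded steps.
The greedy choice, with the optimality of $\tl$, prevents this walk from drifting away from the origin, so its length is of order $\sqrt t$ at most.

\subsection{Contributions}

\begin{enumerate}[(a)]
\item We obtain all the required properties of the population solution from three scalar inequalities (Theorem~\ref{thm:pop}).
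\item We prove the main theorem from first principles, in a slightly stronger form (Theorem~\ref{thm:main}).
No SGD theorem or martingale concentration inequality is invoked.
The whole proof is Appendix~\ref{app:main}.
\item We deduce the transfer and changepoint guarantees, Theorems~9--11 of \citet{sk}.
One clause of their Theorem~9 needs an extra term, which we supply and show cannot be omitted.
\end{enumerate}

\section{Related Works}

\paragraph*{One-Class SVM.}
The objective, the algorithms and the form of the guarantees below are due to \citet{sk}, whose proof is the only earlier one we know of.
Bounding the rejected mass through optimality in the offset is the idea behind the $\nu$-property of \citet{scholkopf}.

\paragraph*{Last Iterate of SGD.}
For strongly convex objectives, \citet[Proposition~1]{rakhlin} bound the squared distance to the minimizer by $O(\log(\log(T)/\delta)/T)$, using Freedman's inequality.
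\citet{harvey} remove the iterated logarithm with a recursion on moment generating functions, so the rate in our Lemma~\ref{lem:conv} is not new.
They also bound the objective gap of the last iterate, which takes a generalized Freedman inequality and an analysis of suffix averages.
This last theorem is the one that \citet{sk} use.

\paragraph*{Origins of the Ingredients.}
Writing regularized SGD as a running average is familiar from Pegasos \citep{pegasos}.
The greedy description is an instance of the duality between subgradient and conditional gradient methods \citep{bach}.
Our drift condition is the one of \citet{blackwell} for approaching a point.
The potential $\cosh\norm{\cdot}$ comes from the martingale inequalities of \citet{pinelis}; see also \citet{ks} and \citet{hayes}.
We bound it by a chord, as \citet{hoeffding} does for the exponential.
We claim none of these devices as new.
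Our contribution is to reduce the analysis of SONAR to them.

\section{Setup and Background on SONAR}

\subsection{Preliminaries}

The data $X_1,X_2,\ldots$ are independent unit vectors in $\mathbb{R}^d$, and $\lambda\in(0,1]$.\footnote{At $\lambda=0$ a Type I error below $\lambda$ is impossible. Lemmas~\ref{lem:opt} and~\ref{lem:conv} and Theorem~\ref{thm:main}(a) still hold there, with the same proofs.}
A parameter $\theta=(w,\rho)\in\mathbb{R}^{d+1}$ rejects $x$ when $\ip{w}{x}<\rho$.
Its margin is $r=\rho/\norm{w}$, read as $+\infty$ if $w=0$ and $\rho>0$.
Subscripts on $\theta$ carry over to $w$, $\rho$ and $r$.
For $X$ with law $P_X$, the objective is
\[
F(\theta):=\tfrac12\norm{\theta}^2-g(\theta),
\qquad
g(\theta):=\lambda\rho-\E\,(\rho-\ip{w}{X})_+ .
\]
It is continuous, coercive and strictly convex, so it has a unique minimizer $\tl$.
We write $\PP_X$ for probability over a fresh $X\sim P_X$.
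We make the same margin assumption as \citet{sk}.

\begin{assumption}\label{ass}
The data lie in a set $\mathcal X$ of unit vectors with $r^*:=\sup_{\norm{u}=1}\inf_{x\in\mathcal X}\ip{u}{x}\ge 1/2$.
\end{assumption}

The supremum is attained, by compactness. From now on $u$ denotes a maximizer.

\subsection{SONAR as a Greedy Running Average}

From any initializer $\theta_0$, step $t$ of SONAR computes
\[
Z_t:=\mathbf{1}\{\ip{w_{t-1}}{X_t}\le\rho_{t-1}\},\qquad
Y_t:=(Z_tX_t,\ \lambda-Z_t),\qquad
\theta_t:=\theta_{t-1}-\tfrac1t(\theta_{t-1}-Y_t).
\]
Equivalently,\footnote{In \citet{sk}, step $t$ has size $\eta_{t-1}$. Their Theorem~9 sets $\eta_t=1/(t+1)$, as here. Their Lemma~5 writes $\eta_t=1/t$ and leaves $\eta_0$ undefined. On that reading, the run from step $2$ onward is the present recursion started at $\theta_1$, and our bounds apply with $T-1$ in place of $T$.}
\begin{equation}\label{eq:avg}
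t\,\theta_t=(t-1)\,\theta_{t-1}+Y_t .
\end{equation}
Now observe that
\begin{equation}\label{eq:min}
g(\theta)=\E\min\bigl\{\ip{\theta}{(0,\lambda)},\ \ip{\theta}{(X,\lambda-1)}\bigr\}.
\end{equation}
The vector $Y_t$ is one of these two candidates at $X=X_t$, and it attains the minimum when $\theta=\theta_{t-1}$.
So if $X_t\sim P_X$, and $\E_{t-1}$ denotes expectation given the first $t-1$ steps, then
\begin{equation}\label{eq:greedy}
\E_{t-1}\ip{\theta_{t-1}}{Y_t}=g(\theta_{t-1}),
\qquad
\E_{t-1}\ip{\tl}{Y_t}\ge g(\tl).
\end{equation}

\section{Error and Margin Guarantees on Stationary Data}

The results of this section are proved in Appendix~\ref{app:main}.
We begin with the first-order condition for $F$, which drives both the population analysis and the convergence proof.

\begin{lemma}[Optimality Inequality]\label{lem:opt}
For every $\theta$ we have $g(\theta)\le\ip{\tl}{\theta}$. Moreover, $\norm{\tl}^2=g(\tl)\le\lambda\rho_\lambda$.
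\end{lemma}

The next statement contains Theorems~3 and~4 of \citet{sk}.

\begin{theorem}[Population Error and Margin]\label{thm:pop}
Under Assumption~\ref{ass},
\[
\PP_X(\ip{w_\lambda}{X}<\rho_\lambda)\le\tfrac45\lambda,
\qquad r^*\le r_\lambda\le1,
\qquad \rho_\lambda\ge\tfrac15\lambda .
\]
\end{theorem}

\subsection{Passing to the Last Iterate}

The main theorem needs the following bound only for i.i.d.\ data and $t_0=0$.
The general case has the same proof and will be used later.

\begin{lemma}[Convergence]\label{lem:conv}
Let $0\le t_0<t$ and $\delta\in(0,1)$.
Suppose the laws of $X_{t_0+1},\ldots,X_t$ have a common minimizer $\tl$.
Given the initializer and the first $t_0$ steps, with probability at least $1-\delta$,
\[
t\,\norm{\theta_t-\tl}\le t_0\,\norm{\theta_{t_0}-\tl}+\sqrt{8(t-t_0)\log(2/\delta)} .
\]
\end{lemma}

Any parameter near $\tl$ inherits its guarantees.

\begin{lemma}[Stability]\label{lem:stab}
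Let $\theta=(w,\rho)$ satisfy $\norm{\theta-\tl}\le\Delta$.
\begin{enumerate}[(a)]
\item For every unit vector $x$, if $\ip{w}{x}<\rho$ then $\ip{w_\lambda}{x}<\rho_\lambda+\sqrt2\,\Delta$.
\item Under Assumption~\ref{ass}, if $\eps\in(0,1]$ and $\Delta\le\eps\lambda/8$, then
$\PP_X(\ip{w}{X}<(1-\eps)\rho)\le\frac45\lambda$ and $r\ge(1-\eps)r_\lambda$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $X_1,\ldots,X_T$ be i.i.d.\ from $P_X$, and let Assumption~\ref{ass} hold.
Fix $\delta\in(0,1)$ and put $\Delta_T:=\sqrt{8\log(2/\delta)/T}$.
For any initializer, with probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[(a)]
\item $\PP_X(\ip{w_T}{X}<\rho_T)\le\PP_X(\ip{w_\lambda}{X}<\rho_\lambda+\sqrt2\,\Delta_T)$.
\item For every $\eps\in(0,1]$ such that $T\ge512\,(\eps\lambda)^{-2}\log(2/\delta)$,
\[
\PP_X\bigl(\ip{w_T}{X}<(1-\eps)\rho_T\bigr)\le\tfrac45\lambda<\lambda
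\qquad\text{and}\qquad
r_T\ge(1-\eps)r_\lambda\ge(1-\eps)r^* .
\]
\item $r_T\ge r_\lambda-24\,\Delta_T/\lambda$.
\end{enumerate}
\end{theorem}

\subsection{Comparing with the Original Analysis}

\paragraph*{Strength.}
Part (a) gives Theorem~6 of \citet{sk}.
Part (b) gives their Corollary~7 and the second claim of their Theorem~8, and part (c) gives the first claim.
In each, their $\log(T)\log(1/\delta)$ becomes $\log(2/\delta)$, and the restriction on the initializer is dropped.

\paragraph*{Steps Removed.}
The original population argument separates $w$ into length and direction, minimizes out the length, and differentiates the resulting quotient.
A case analysis for the margin and three auxiliary lemmas follow.
Here the three inequalities in \eqref{eq:three} and a Lipschitz bound do this work.
The original convergence argument verifies bounded iterates, bounded noise and a Lipschitz objective, and then passes through the objective-gap theorem of \citet{harvey}.
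Using a known distance bound instead would avoid that theorem, but would still rest on Freedman's inequality or on a recursion for moment generating functions.
Here the expectation of one fixed potential grows by at most a fixed factor at each step.

\section{Transfer Learning Guarantees}

We next let the distribution change after step $t_0$, with no reset of the step size.
Assumption~\ref{ass} is not needed in this section.
Proofs for this section and the next are in Appendix~\ref{app:nonstat}.

\begin{theorem}[Transfer from a Past Iterate]\label{thm:transfer}
Let $1\le t_0<t$.
\begin{enumerate}[(a)]
\item For every unit vector $x$, if $\ip{w_t}{x}<\rho_t$ then $\ip{w_{t_0}}{x}<\rho_{t_0}+\lambda(t-t_0)/t_0$.
\item If $w_{t_0},\ldots,w_t$ are nonzero, then
\[
r_t\ge r_{t_0}+\sum_{s=t_0+1}^t\frac{\lambda-Z_s(1+|r_{s-1}|)}{\norm{(s-1)w_{s-1}+Z_sX_s}} .
\]
\item If $X_{t_0+1},\ldots,X_t$ are i.i.d.\ from $P_X$, then with probability at least $1-\delta$,
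\[
\PP_X(\ip{w_t}{X}<\rho_t)\le
\PP_X\Bigl(\ip{w_\lambda}{X}<\rho_\lambda+3t_0/t+4\sqrt{\log(2/\delta)/t}\Bigr).
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) give the two claims that \citet{sk} establish in the proof of their Theorem~9.
That theorem also states an ``agnostic guarantee'', which is (c) with slack $\tilde O(1/\sqrt{t-t_0})$.
Part (c) gives this if the hidden factor may grow polynomially with $t_0$.
If only logarithmic factors are hidden, the claim is false; Appendix~\ref{app:counter} gives a counterexample.

\section{Adaptive Guarantees with Changepoint Detection}

The procedure SONARC of \citet{sk} takes a horizon $T\ge2$, a level $\delta\le1/2$ and a threshold $\kappa:=C\log(T)\log(1/\delta)$.
It runs a main copy of SONAR, with iterates $\theta_t$.
For each $1\le m\le\log_2T$ it also runs a base copy, whose step size is reset after every block of $2^m$ steps.
Let $\theta_{t,m}$ be the last iterate of that copy's latest completed block, if there is one.
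When $\norm{\theta_t-\theta_{t,m}}^2\ge\kappa/2^m$ for some $m$, the procedure restarts, and a new run begins on the remaining horizon.
We take $C\ge200$.
The next two results are their Theorems~10 and~11, with explicit constants.

\begin{theorem}[No False Alarms]\label{thm:safe}
In any given run, with probability at least $1-\delta$, no restart occurs until the minimizer of the data distribution has changed.
\end{theorem}

\begin{theorem}[Guarantees on Each Phase]\label{thm:adapt}
Let $\eps\in(0,1]$.
Consider a phase of $n\ge1152\,\kappa\,(\eps\lambda)^{-2}$ consecutive steps whose data are i.i.d.\ from $P_X$ and satisfy Assumption~\ref{ass} with the phase's own margin $r^*$.
With probability at least $1-\delta$, either SONARC restarts during the phase, or every step $t$ in its second half satisfies
\[
\PP_X\bigl(\ip{w_t}{X}<(1-\eps)\rho_t\bigr)\le\tfrac45\lambda
\qquad\text{and}\qquad r_t\ge(1-\eps)r^* .
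\]
\end{theorem}

\section{Conclusion/Discussion}

The guarantees of SONAR follow from the fact that it averages greedy choices, together with first-order optimality of the population solution.
The proof relies on the step size $1/t$, which is the one in the original theorems.
It does not cover the adaptive step sizes used in the experiments of \citet{sk}.
We have not optimized the constants or the dependence on $\lambda$.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

\subsection{Proof of the Optimality Inequality (Lemma~\ref{lem:opt})}

By \eqref{eq:min}, $g$ is an average of minima of linear functions, so it is positively homogeneous and superadditive.
Hence, for $c>0$,
\[
0\le F(\tl+c\theta)-F(\tl)\le c\bigl(\ip{\tl}{\theta}-g(\theta)\bigr)+\tfrac12c^2\norm{\theta}^2 .
\]
Dividing by $c$ and letting $c\to0$ gives the first claim.
Next, $F(c\tl)=\frac12c^2\norm{\tl}^2-c\,g(\tl)$ is minimized over $c>0$ at $c=1$, so $\norm{\tl}^2=g(\tl)$.
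Finally, $g(\tl)\le\lambda\rho_\lambda$ by the definition of $g$. \done

\subsection{Proof of the Population Guarantees (Theorem~\ref{thm:pop})}

Write $(w,\rho)=\tl$ and $p:=\lambda-\rho$. Then
\begin{equation}\label{eq:three}
\text{(i)}\ \ \PP_X(\ip{w}{X}<\rho)\le p,
\qquad
\text{(ii)}\ \ r^*p\le\norm{w},
\qquad
\text{(iii)}\ \ \norm{w}^2\le\rho p .
\end{equation}
For (i), the left derivative of $F$ in $\rho$ is $\PP_X(\ip{w}{X}<\rho)-p$ by bounded convergence, and it is nonpositive at a minimizer.
For (ii), Lemma~\ref{lem:opt} with $\theta=(u,r^*)$ gives $\lambda r^*=g(u,r^*)\le\norm{w}+\rho r^*$.
Inequality (iii) restates $\norm{\tl}^2\le\lambda\rho$.

If $w=0$, then (ii) gives $p\le0$, so $\rho>0$ and (i) reads $1\le p$, a contradiction.
Thus $w\ne0$, and (i) and (iii) force $\rho>0$.
By (iii) and (ii), $r^*\norm{w}^2\le\rho\,r^*p\le\rho\norm{w}$, that is, $r_\lambda\ge r^*$.
It follows that $p\le\norm{w}/r^*\le\rho/(r^*)^2\le4\rho$.
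Since $p+\rho=\lambda$, we get $\rho\ge\lambda/5$ and $p\le4\lambda/5$, and (i) gives the Type I bound.
That error is less than $1$, so $\rho\le\ip{w}{x}\le\norm{w}$ for some unit vector $x$, and $r_\lambda\le1$. \done

\subsection{Proof of Convergence (Lemma~\ref{lem:conv})}

Let $S_s:=s(\theta_s-\tl)$ and $D_s:=Y_s-\tl$, so that $S_s=S_{s-1}+D_s$ by \eqref{eq:avg}.
Fix $s$ with $t_0<s\le t$, and let $g$ refer to the law of $X_s$.

\paragraph*{Bounded Steps and No Outward Drift.}
Both possible values of $Y_s$ have norm at most $2-\lambda$, and Lemma~\ref{lem:opt} gives $\norm{\tl}\le\lambda$.
So $\norm{D_s}\le2$.
By \eqref{eq:greedy} and then Lemma~\ref{lem:opt},
\[
\E_{s-1}\ip{\theta_{s-1}-\tl}{Y_s-\tl}
\le\bigl[g(\theta_{s-1})-\ip{\tl}{\theta_{s-1}}\bigr]+\bigl[\norm{\tl}^2-g(\tl)\bigr]\le0 .
\]
Put $\xi:=\ip{S_{s-1}}{D_s}/(2\norm{S_{s-1}})$, with $\xi:=0$ if $S_{s-1}=0$.
We have shown that $|\xi|\le1$ and $\E_{s-1}\xi\le0$.

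\paragraph*{Bounding the Walk.}
Fix $a>0$, and let $\alpha:=a\norm{S_{s-1}}$ and $\beta:=2a$.
Expanding the square,
\[
(a\norm{S_s})^2\le\alpha^2+2\xi\alpha\beta+\beta^2
=\tfrac{1+\xi}2(\alpha+\beta)^2+\tfrac{1-\xi}2(\alpha-\beta)^2 .
\]
The function $v\mapsto\cosh\sqrt v=\sum_{k\ge0}v^k/(2k)!$ is increasing and convex on $[0,\infty)$. Therefore
\[
\cosh(a\norm{S_s})
\le\tfrac{1+\xi}2\cosh(\alpha+\beta)+\tfrac{1-\xi}2\cosh(\alpha-\beta)
=\cosh\alpha\cosh\beta+\xi\sinh\alpha\sinh\beta .
\]
Since $\E_{s-1}\xi\le0$ and $\cosh\beta\le e^{\beta^2/2}$, this gives
\[
\E_{s-1}\cosh(a\norm{S_s})\le e^{2a^2}\cosh(a\norm{S_{s-1}}).
\]
Iterate over the $n:=t-t_0$ steps and apply Markov's inequality.
Given the first $t_0$ steps, for any $h>0$,
\[
\PP\bigl(\norm{S_t}\ge\norm{S_{t_0}}+h\bigr)
\le\frac{e^{2a^2n}\cosh(a\norm{S_{t_0}})}{\cosh(a\norm{S_{t_0}}+ah)}
\le2e^{2a^2n-ah}.
\]
The right side equals $\delta$ when $h=\sqrt{8n\log(2/\delta)}$ and $a=h/(4n)$. \done

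\subsection{Proof of Stability (Lemma~\ref{lem:stab})}

By Cauchy--Schwarz, $\norm{w-w_\lambda}+|\rho-\rho_\lambda|\le\sqrt2\,\Delta$.
So for every $\eps\in[0,1]$ and every unit vector $x$,
\[
\ip{w}{x}<(1-\eps)\rho\quad\Longrightarrow\quad\ip{w_\lambda}{x}<(1-\eps)\rho_\lambda+\sqrt2\,\Delta .
\]
Taking $\eps=0$ proves (a).
In (b), Theorem~\ref{thm:pop} gives $\sqrt2\,\Delta\le\eps\lambda/5\le\eps\rho_\lambda$.
The implication then yields $\ip{w_\lambda}{x}<\rho_\lambda$, an event of probability at most $4\lambda/5$.
For the margin, since $0\le r_\lambda\le1$,
\[
\rho-(1-\eps)r_\lambda\norm{w}
\ge\rho_\lambda-(1-\eps)r_\lambda\norm{w_\lambda}-\sqrt2\,\Delta
=\eps\rho_\lambda-\sqrt2\,\Delta\ge0 .
\]
We may divide by $\norm{w}$, which is nonzero because $\norm{w_\lambda}\ge\rho_\lambda>\Delta$. \done

\subsection{Proof of the Last-Iterate Guarantees (Theorem~\ref{thm:main})}

By Lemma~\ref{lem:conv} with $t_0=0$, we have $\norm{\theta_T-\tl}\le\Delta_T$ with probability at least $1-\delta$.
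On this event, (a) and (b) follow from Lemma~\ref{lem:stab} and $r_\lambda\ge r^*$.

For (c), put $\eps:=8\Delta_T/\lambda$, so that the claim is $r_T\ge r_\lambda-3\eps$.
If $\eps\le1$, this follows from (b) and $r_\lambda\le1$.
If $\eps>1$, it is enough to show that $r_T\ge-2$.
Let $q:=\frac1T\sum_{s\le T}Z_s$.
By \eqref{eq:avg}, $\norm{w_T}\ge\ip{w_T}{u}\ge q/2$, and so $\rho_T=\lambda-q>-2\norm{w_T}$. \done

\section{Proofs for Non-Stationary Data}\label{app:nonstat}

\subsection{Proof of the Transfer Guarantees (Theorem~\ref{thm:transfer})}

For (a), sum \eqref{eq:avg} and take the inner product with $(x,-1)$:
\begin{equation}\label{eq:score}
t\bigl(\ip{w_t}{x}-\rho_t\bigr)
=t_0\bigl(\ip{w_{t_0}}{x}-\rho_{t_0}\bigr)+\sum_{s=t_0+1}^t\bigl[Z_s(1+\ip{X_s}{x})-\lambda\bigr].
\end{equation}
Each summand is at least $-\lambda$, which proves (a).

For (b), \eqref{eq:avg} shows that $s\norm{w_s}=\norm{(s-1)w_{s-1}+Z_sX_s}$, which is within $Z_s$ of $(s-1)\norm{w_{s-1}}$. Hence
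\[
s\norm{w_s}\,(r_s-r_{s-1})
=\lambda-Z_s-r_{s-1}\bigl(s\norm{w_s}-(s-1)\norm{w_{s-1}}\bigr)
\ge\lambda-Z_s(1+|r_{s-1}|).
\]
Divide by $s\norm{w_s}$ and sum over $s$.

For (c), $\theta_{t_0}$ is an average of vectors of norm at most $2-\lambda$, so $\norm{\theta_{t_0}-\tl}\le2$.
Now apply Lemmas~\ref{lem:conv} and~\ref{lem:stab}(a). \done

\subsection{Proof that the Dependence on \texorpdfstring{$t_0$}{t0} Cannot Be Dropped}\label{app:counter}

Take $d=3$, $\lambda=3/4$, $t_0=8n$ and $t=9n$.
Let the first $t_0$ datapoints equal $e_3$.
Draw the rest from the law $P_X$ with mass $1/2$ at $e_1$ and mass $1/4$ at each of $x_\pm:=(e_1\pm e_2)/\sqrt2$.
The direction $(\sqrt2e_1+e_3)/\sqrt3$ shows that Assumption~\ref{ass} holds for the whole stream.

In \eqref{eq:min}, choose the first candidate at $e_1$ and the second at $x_\pm$.
The mean of this choice is $\bar\theta:=(e_1/\sqrt8,\,1/4)$, so $g(\theta)\le\ip{\bar\theta}{\theta}$ for all $\theta$.
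Also $g(\bar\theta)=3/16=\norm{\bar\theta}^2$.
Thus $F(\theta)\ge-\frac12\norm{\bar\theta}^2=F(\bar\theta)$ for all $\theta$, and $\tl=\bar\theta$.
In particular, $\PP_X(\ip{w_\lambda}{X}<\rho_\lambda+c)\le1/2$ whenever $c\le1/10$.

Let $N_s:=Z_1+\dots+Z_s$.
For $2\le s\le t_0$, we have $Z_s=1$ only if $N_{s-1}\le3(s-1)/8$.
Hence $N_{t_0}\le3n+1$ and $t_0\rho_{t_0}=6n-N_{t_0}\ge3n-1$.
Every $x\in\{e_1,x_+,x_-\}$ is orthogonal to $w_{t_0}$, so \eqref{eq:score} is at most $-(3n-1)+5n/4<0$.
The Type I error of $\theta_t$ is therefore $1$ on every sample path.
For large $n$, a slack of $\tilde O(1/\sqrt{t-t_0})$ would bound it by $1/2$. \done

\subsection{Proof of the Changepoint Guarantees (Theorems~\ref{thm:safe} and~\ref{thm:adapt})}

Let $T$ and $\kappa$ refer to the current run; restarts only decrease them.
Consider a copy of SONAR that makes $\ell$ steps from a reset, ignoring restarts, on data with a common minimizer $\tl$.
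Call this stretch \emph{accurate} if it ends at distance less than $\frac12\sqrt{\kappa/\ell}$ from $\tl$.
For $T\ge2$ and $\delta\le1/2$ we have $\log(4T/\delta)\le6\log(T)\log(1/\delta)<\kappa/32$.
So, by Lemma~\ref{lem:conv}, each such stretch is accurate except with probability $\delta/(2T)$.

\paragraph*{No False Alarms.}
Condition on the history at the start of the run.
The main copy has $T$ initial stretches, and the base copies have fewer than $T$ blocks in total.
With probability at least $1-\delta$, all of those with a common minimizer are accurate.
On this event, suppose the minimizer is unchanged through step $t\ge2^m$ of the run.
Then $\norm{\theta_t-\theta_{t,m}}<\sqrt{\kappa/2^m}$ by the triangle inequality, so the test does not fire.

\paragraph*{Guarantees on Each Phase.}
Condition on the history at the start of the phase, and choose $\ell=2^m\in(n/8,n/4]$.
With probability at least $1-\delta$, all blocks of base $m$ that lie inside the phase are accurate.
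On this event, suppose there is no restart during the phase, and let $t$ be in its second half.
The latest completed block lies within the last $2\ell\le n/2$ steps, hence inside the phase.
Since the test did not fire,
\[
\norm{\theta_t-\tl}\le\norm{\theta_t-\theta_{t,m}}+\norm{\theta_{t,m}-\tl}
\le\tfrac32\sqrt{\kappa/\ell}\le\sqrt{18\kappa/n}\le\eps\lambda/8 .
\]
Lemma~\ref{lem:stab}(b) and $r_\lambda\ge r^*$ complete the proof. \done

\end{document}
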